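# Sharp Round Complexity of High-dimensional Convex Cross-learning via Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning fits one model per task while keeping all models within a radius $\epsilon$ of a common center. We determine how many rounds of communication this takes for convex $G$-Lipschitz losses and a center of norm at most $R$. Local computation is free, the dimension is large, and the message length is superlinear but subexponential in the dimension.

In Euclidean space, with an even number of tasks, one explicit formula gives the minimax optimization error of all protocols to within two rounds. After $T$ rounds, consensus has error asymptotic to $GR/(2T)$, whereas a fixed radius $\epsilon>0$ gives $\pi^2GR^2/(32\epsilon T^2)$, without smoothness. Enlarging the squared radius by order $R^2/T^2$ makes the error vanish.

In other norms, consensus is governed by the unconditional martingale difference (UMD) constant. In $\ell_p$, $1<p<\infty$, its leading term is multiplied by exactly Burkholder's constant.

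The protocols with sharp constants are nonconstructive, and their message length grows exponentially with the number of tasks. In Euclidean space, an explicit algorithm with polynomial-length messages attains the same orders.

**Index terms:** multi-task learning, communication complexity, martingales, optimization.

## I. Introduction

Multi-task learning seeks to improve several related models by training them jointly. Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] couple the models through a constraint on their distance to a common center. They call this *cross-learning*; radius zero is consensus. They show that a positive radius improves on consensus for two Gaussian means, a result extended in [2]. They also derive a dual projection whose dimension is the number of tasks. This leaves open how much interaction the constraint itself requires, and how that depends on the radius.

Known answers concern other couplings or restricted algorithms. For quadratic penalties, accelerated methods are given in [3], and matching orders under span and oracle restrictions in [4]. A stochastic gradient method for another constrained formulation reaches error $\delta$ in $O(\delta^{-2})$ rounds [5]. Closest to this paper, Arjevani and Shamir [6] show that Lipschitz consensus needs $\Omega(1/\delta)$ rounds under a span-type assumption, and they ask for multi-round bounds without it. A proximal-oracle counterpart appears in [7].

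In this paper we treat every radius and every protocol with bounded messages. The approach is a correspondence with martingales: a martingale inequality yields a protocol, and a nearly extremal martingale yields hard losses. Both directions preserve leading constants. The results concern optimization error for convex losses, and we make no claim about generalization or neural networks.

Several ingredients are borrowed. Repeated announcement of posterior means is the agreement protocol of [8], analyzed through martingales in [9]. Passing between priors and worst cases by minimax duality is standard in online learning [10], where UMD constants also appear [11]. The pointer-chasing proof adapts an argument of Viola and Wigderson [12]. The explicit algorithm uses Nesterov's method for maxima of smooth functions [13].

## II. Problem Formulation

Let $\Theta$ be a real normed space of dimension $S$. Each of $N\ge2$ tasks holds a convex $G$-Lipschitz function $L_i:\Theta\to\mathbb R$, such as its empirical risk. For $0\le\epsilon\le R$, the cross-learning problem is

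$$
V(\epsilon)=\min_{\{\theta_i\},\theta_g}\ \frac1N\sum_{i=1}^N L_i(\theta_i)
\quad\text{subject to}\quad \|\theta_g\|\le R,\quad \|\theta_i-\theta_g\|\le\epsilon. \tag{PCL}
$$

A protocol has $T\ge1$ rounds. In each round, all tasks simultaneously broadcast $B$ bits each. A message is an arbitrary function of the sender's loss, the earlier rounds, and shared randomness.

From the messages and the shared randomness, a server then outputs parameters with $\|\hat\theta_g\|\le R$ and $\|\hat\theta_i-\hat\theta_g\|\le\rho$ for all $i$. The choice $\rho=\epsilon$ demands exact feasibility. The minimax error is

$$
\mathcal E_T(\epsilon,\rho)=\inf_{\text{protocols}}\ \sup_{L_1,\dots,L_N}
\Big\{\mathbb E\,\frac1N\sum_iL_i(\hat\theta_i)-V(\epsilon)\Big\}.
$$

Taking all losses equal to zero shows that $\mathcal E_T\ge0$. Put $\kappa_N=2\lfloor N/2\rfloor/N$, which is one for even $N$, and define

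$$
r_T^2=\inf_{0<\omega\le\pi/(4T)}\frac{\epsilon^2+R^2\tan^2\omega}{\sin^2(2T\omega)}. \tag{1}
$$

Throughout, $\delta\in(0,1)$ is arbitrary.

**Theorem 1.** *Let $\Theta$ be Euclidean. There are constants $K=K(N,\delta)$ and $C=C(T,\delta,\epsilon/R)$ such that, for all $\rho\ge0$:*

*(a) If $B\ge KS$, then $\mathcal E_T(\epsilon,\rho)\le G(r_T-\rho)_++\delta GR$.*

*(b) If $S\ge C\log(2NB)$, then $\mathcal E_T(\epsilon,\rho)\ge\kappa_NG(r_{T+2}-\rho)_+-\delta GR$.*

To interpret the theorem, take the *high-dimensional limit*: $S\to\infty$ with $B/S\to\infty$, $\log B=o(S)$, and the other parameters fixed. The terms in $\delta$ disappear, and we obtain three conclusions.

- **Consensus.** For even $N$ and $\epsilon=\rho=0$, the error lies between $GR/(2T+4)$ and $GR/(2T)$.
- **Cross-learning.** For even $N$ and fixed $\rho=\epsilon>0$, the error is $(1+o(1))\,\pi^2GR^2/(32\epsilon T^2)$ as $T\to\infty$.
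- **A critical radius.** For every $N$, the error vanishes if $\rho\ge r_T$ and stays positive if $\rho<r_{T+2}$. In particular, radius $R/(2T)$ suffices to match the exact consensus optimum in $T$ rounds.

These follow by setting $s=2T\omega$ in (1), which gives

$$
r_T^2-\epsilon^2=\inf_{0<s\le\pi/2}\Big[\epsilon^2\cot^2s+\frac{R^2\tan^2(s/(2T))}{\sin^2s}\Big]
\in\Big[\frac{R^2}{4T^2},\ R^2\tan^2\frac{\pi}{4T}\Big].
$$

For $\epsilon=0$ the infimum is the left endpoint. For fixed $\epsilon>0$ the minimizer tends to $\pi/2$, so $r_T^2-\epsilon^2\sim\pi^2R^2/(16T^2)$.

The rate $1/T^2$ does not come from a smooth reduced objective. For example, minimizing $|w|$ over $|w-x|\le\epsilon$ leaves the nonsmooth function $(|x|-\epsilon)_+$.

We next change the norm. Given a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, write $\Delta_0=\mathbb E[\,\cdot\mid\mathcal F_0]$ and $\Delta_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For a random vector put $\|M\|_p=(\mathbb E\|M\|^p)^{1/p}$. The UMD constant $\beta_p(X)$ of a normed space $X$ is the least $\beta$ such that

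$$
\Big\|\sum_{t=0}^n\sigma_t\Delta_tM\Big\|_p\le\beta\|M\|_p \tag{2}
$$

for all filtrations on finite probability spaces, all $\mathcal F_n$-measurable $X$-valued $M$, and all deterministic signs $\sigma_t$.

Let $\ell_p^m(X)$ be $X^m$ with norm $(\sum_l\|x_l\|^p)^{1/p}$. Summing $p$th powers shows that it has the same constant $\beta_p$ as $X$.

**Theorem 2.** *Let $1<p<\infty$.*

*(a) For every normed space $\Theta$, if $B\ge K(N,p,\delta)S$, then*

$$
\mathcal E_T(\epsilon,\rho)\le G\Big(\epsilon+\frac{\beta_p(\Theta)R}{2T}-\rho\Big)_++\delta GR.
$$

*(b) Let $X$ be finite-dimensional and $0<\beta<\beta_p(X)$. There is $n_0=n_0(X,p,\beta)$ such that, for $\Theta=\ell_p^m(X)$ with $m\ge C(X,p,\beta,T,\delta)\log(2NB)$,*

$$
\mathcal E_T(0,\rho)\ge\kappa_NG\Big(\frac{\beta R}{2(T+n_0)}-\rho\Big)_+-\delta GR.
$$

Burkholder [14] proved that $\beta_p(\mathbb R)=\max\{p-1,1/(p-1)\}$. For even $N$, the high-dimensional consensus error in $\ell_p$ is therefore

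$$
(1+o(1))\max\Big\{p-1,\frac1{p-1}\Big\}\frac{GR}{2T}\qquad(T\to\infty).
$$

More generally, let $X$ range over the finite-dimensional subspaces of a Banach space $Y$. The high-dimensional consensus error in $\ell_p^m(X)$ is $O(GR/T)$, uniformly in $X$, if and only if $Y$ is a UMD space, that is, $\beta_p(Y)<\infty$.

The last theorem trades the sharp constant for an explicit method.

**Theorem 3.** *Let $\Theta$ be Euclidean and $T\ge2$. A deterministic protocol built from local proximal steps and convex programs at the server uses $B=O(T^4S\log^3(NST/\delta))$ and has error at most*

$$
G\Big(\sqrt{\epsilon^2+5R^2/T^2}-\rho\Big)_++\delta GR.
$$

In the proofs we rescale to $G=R=1$ and subtract constants so that $L_i(0)=0$. We write $W$ for the ball of radius two, which contains all feasible parameters.

### A. An illustrative case of convex sets

Suppose that each task knows a compact convex set in Euclidean space, and that all the sets contain a point $\theta$ of the unit ball. Suppose also that the joint law of $\theta$ and the sets is known. In every round, each task announces its posterior mean of $\theta$, which lies in its own set.

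Interleave the announcements of one task with the public posterior means. The result is a martingale with $2T$ increments and total variance at most one. Some increment therefore has root mean square $O(T^{-1/2})$, as in the agreement argument of [9].

Convexity allows more, because the *average* of the task's announcements also lies in its set. This average differs from the trapezoidal average of the public means by the alternating sum of the increments, divided by $2T$. By orthogonality, the difference has root mean square at most $1/(2T)$. In another norm, (2) replaces orthogonality.

The next section extends this computation to losses and positive radii, and removes the prior.

## III. Algorithm Construction

Fix weights $1=a_1\ge b_1\ge a_2\ge\dots\ge b_T\ge a_{T+1}=0$, and set $b_0=1$ and $b_{T+1}=0$. Consider a filtration

$$
\mathcal G_0\subset\mathcal H_1\subset\mathcal G_1\subset\dots\subset\mathcal H_T\subset\mathcal G_T
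$$

on a finite probability space, with $\mathcal G_0$ trivial. For $\Theta$-valued random vectors with $\|\theta\|\le1$ and $\|u\|\le\epsilon$, define

$$
w=\sum_{t=1}^T(a_t-a_{t+1})\,\mathbb E[\theta+u\mid\mathcal H_t],\qquad
x=\sum_{t=0}^T(b_t-b_{t+1})\,\mathbb E[\theta\mid\mathcal G_t]. \tag{3}
$$

**Claim 1.** *If $\|w-x\|_p\le r$ for all such filtrations and vectors, then $\mathcal E_T(\epsilon,\rho)\le(r-\rho)_++\delta$ whenever $B\ge K(N,p,\delta)S$.*

We first deduce the upper bounds. Let $\Delta'_t$ be the increment from $\mathcal G_{t-1}$ to $\mathcal H_t$, and $\Delta''_t$ the increment from $\mathcal H_t$ to $\mathcal G_t$. Summation by parts gives

$$
w-x=\mathbb Eu+\sum_{t=1}^T\Delta'_t\big[(a_t-b_t)\theta+a_tu\big]
+\sum_{t=1}^T\Delta''_t\big[(a_{t+1}-b_t)\theta+a_{t+1}u\big]. \tag{4}
$$

*Proof of Theorem 1(a).* Fix $0<\omega\le\pi/(4T)$. Put $\psi_t=2\omega(T+1-t)$, $s=\sin\psi_1$, and

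$$
a_t=\frac{\sin\psi_t}{s},\qquad b_t=\frac{\sin(\psi_t-\omega)}{s\cos\omega}.
$$

Then $a_t-b_t=\cos\psi_t\tan\omega/s$ and $a_{t+1}-b_t=-\cos\psi_{t+1}\tan\omega/s$, so the weights are ordered as required. Each increment in (4) has the form

$$
s^{-1}\big(\pm\cos\psi\,\tan\omega\,\Delta\theta+\sin\psi\,\Delta u\big).
$$

By Cauchy–Schwarz, its squared norm is at most $s^{-2}(\tan^2\omega\,\|\Delta\theta\|^2+\|\Delta u\|^2)$. The terms of (4) are orthogonal and $s\le1$, so

$$
\mathbb E\|w-x\|^2\le(\tan^2\omega+\epsilon^2)/s^2.
$$

Apply Claim 1 with $p=2$, tolerance $\delta/2$, and $\omega$ nearly minimizing (1). ∎

*Proof of Theorem 2(a).* Take $a_t=(T+1-t)/T$ and $b_t=a_t-1/(2T)$. The contribution of $u$ to $w-x$ is a convex combination of its conditional expectations, and has norm at most $\epsilon$.

The contribution of $\theta$ is $(2T)^{-1}\sum_t(\Delta'_t-\Delta''_t)\theta$. Apply (2) with each of the two signs on $\mathbb E\theta$ and average. This bounds its $L^p$ norm by $\beta_p(\Theta)/(2T)$, and Claim 1 applies. ∎

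### A. Removing the prior in the dual domain

We now prove Claim 1. Since $\|w-x\|\le3$, we may assume $r\le3$. Let $\eta\in(0,1)$ be small.

*Discretization.* The convex $1$-Lipschitz functions on $W$ that vanish at zero are totally bounded in the uniform norm. Each task replaces its loss by a nearest element of a fixed finite $\eta$-net of this class. All outputs will lie in $W$, so this costs at most $2\eta$.

There are now finitely many instances. For each one, fix a solution $(\theta_g,\{\theta_i\})$ of (PCL), and write $V$ for its value. Fix also an $\eta$-net of $W$ with at most $(1+4/\eta)^S$ points.

*A protocol for each prior.* Given a prior on instances, run the following procedure. Here $\mathcal G_t$ is generated by the first $t$ rounds, and conditional means on events of probability zero are set to zero.

> **Algorithm 1: Cross-learning by averaged posterior means**
>
> 1. In round $t$, task $i$ computes $m_{i,t}=\mathbb E[\theta_i\mid L_i,\mathcal G_{t-1}]$.
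> 2. It broadcasts a nearest net point $y_{i,t}$, and the value $L_i(y_{i,t})$ rounded up to a multiple $\ell_{i,t}$ of $\eta$.
> 3. After round $T$, the server forms $x$ from (3) with $\theta=\theta_g$, together with
> $$w_i=\sum_t(a_t-a_{t+1})y_{i,t},\qquad \ell=\frac1N\sum_{i,t}(a_t-a_{t+1})\ell_{i,t}.$$

Call $(x,\{w_i\},\ell)$ a *candidate*. On every instance it satisfies

$$
\|x\|\le1,\qquad w_i\in W,\qquad \frac1N\sum_iL_i(w_i)\le\ell. \tag{5}
$$

Convex combinations of candidates also satisfy (5).

Because task $i$ conditions on its own loss, Jensen's inequality gives

$$
L_i(m_{i,t})\le\mathbb E[L_i(\theta_i)\mid L_i,\mathcal G_{t-1}].
$$

Hence $\mathbb E\ell\le\mathbb EV+2\eta$ under the prior.

For fixed $i$, let $\mathcal H_t$ be generated by $\mathcal G_{t-1}$ and the message of task $i$ in round $t$. Then $\mathbb E[\theta_i\mid\mathcal H_t]=\mathbb E[m_{i,t}\mid\mathcal H_t]$, which is within $\eta$ of $y_{i,t}$. The hypothesis, with $u=\theta_i-\theta_g$, yields $\|w_i-x\|_p\le r+\eta$. Thus

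$$
F_0=\ell-V-2\eta,\qquad F_i=\|w_i-x\|^p-(r+\eta)^p\quad(1\le i\le N)
$$

all have nonpositive prior expectation. Their absolute values are at most $D=7+4^p$.

*A protocol for each multiplier.* Fix a probability vector $\mu=(\mu_0,\dots,\mu_N)$. Each version of Algorithm 1 has a vector of payoffs $\sum_j\mu_jF_j$, indexed by instances.

The convex hull of these vectors contains a vector whose entries are all below $\eta$. Otherwise a separating hyperplane would give a prior under which every version has expected payoff at least $\eta$. This is impossible for the version built from that prior.

Drawing a version with shared randomness therefore gives expected payoff at most $\eta$ on *every* instance. By Markov's inequality, the payoff is at most $2\eta$ with probability at least $\eta/(D+2\eta)$.

*All multipliers at once.* Take an $\eta/D$-net of the probability vectors in the $\ell_1$ norm. For each net point, run independent copies of its protocol in parallel. Use enough copies that, with probability at least $1-\eta$, every net point has a copy with payoff at most $2\eta$. The total number of runs depends only on $N,p,\eta$.

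On this event, every probability vector $\mu$ has a candidate with $\sum_j\mu_jF_j\le3\eta$. By the finite minimax theorem, one mixture of the candidates makes all the averages of $F_0,\dots,F_N$ at most $3\eta$. By convexity, that mixture satisfies

$$
\ell\le V+5\eta,\qquad \max_i\|w_i-x\|\le r+\eta+(3\eta)^{1/p}.
$$

*Output.* The server selects the mixture minimizing

$$
\ell+\max_i(\|w_i-x\|-\rho)_+. \tag{6}
$$

This does not require knowing $V$. It outputs the center $x$, and moves each $w_i$ toward $x$ until it is within distance $\rho$. By (5) and the Lipschitz property, the resulting average loss is at most (6).

Outside the good event the error is at most $4$. The expected error, including discretization, is therefore at most

$$
(r-\rho)_++12\eta+(3\eta)^{1/p}.
$$

Each run sends $O(S\log(2/\eta))$ bits per message. Choosing $\eta$ in terms of $p$ and $\delta$ proves Claim 1. ∎

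### B. An explicit algorithm

To prove Theorem 3, set $\eta=1/(22T^2)$. Let $\mathcal S$ consist of zero and those numbers $(1+\eta)^j\eta/N$, $j\ge0$, that do not exceed one. For a multiplier $\nu>0$, define

$$
\Phi_{i,s}(x)=\min_{w\in W}\Big\{\frac{L_i(w)}{N\nu}+s\|w-x\|^2\Big\},\qquad
\Phi(x)=\max_{\pi}\sum_{i}\sum_{s\in\mathcal S}\pi_i(s)\Phi_{i,s}(x).
$$

The maximum is over distributions $\pi_1,\dots,\pi_N$ on $\mathcal S$ with $\sum_{i,s}\pi_i(s)s\le1$. Let $x^*$ minimize $\Phi$ on the unit ball. Substituting a solution of (PCL) shows that $\Phi(x^*)\le V/\nu+\epsilon^2$.

At a query $y$, task $i$ returns, for each $s\in\mathcal S$, a minimizer $w_{i,s}$ for $\Phi_{i,s}(y)$ and its loss. The function $\Phi_{i,s}$ is convex, with tangent at $y$ given by

$$
x\mapsto \frac{L_i(w_{i,s})}{N\nu}+s\big(\|w_{i,s}-x\|^2-\|x-y\|^2\big).
$$

Substituting these tangents in $\Phi$ gives a known convex function $\Psi_y$ with

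$$
\Psi_y(x)\le\Phi(x)\le\Psi_y(x)+\|x-y\|^2.
$$

Start from $x_0=v_0=0$. For $t=0,\dots,T-2$, put $\alpha_t=2/(t+2)$, query $y_t=(1-\alpha_t)x_t+\alpha_tv_t$, and set

$$
v_{t+1}=\arg\min_{\|v\|\le1}\big\{\Psi_{y_t}((1-\alpha_t)x_t+\alpha_tv)+\alpha_t^2\|v-v_t\|^2\big\},
\qquad x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_{t+1}.
$$

With $\gamma_t=\Phi(x_t)-\Phi(x^*)$, strong convexity of this subproblem gives

$$
\gamma_{t+1}\le(1-\alpha_t)\gamma_t+\alpha_t^2\big(\|x^*-v_t\|^2-\|x^*-v_{t+1}\|^2\big).
$$

Divide by $\alpha_t^2$ and telescope, using $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le\alpha_{t-1}^{-2}$. This yields $\gamma_{T-1}\le4/T^2$.

The last round queries $x=x_{T-1}$. The server mixes each task's returned points so as to minimize $\ell/\nu+q$. Here $\ell$ is the average of the mixed losses, and $q$ is the largest mixed squared distance to $x$. By linear programming duality, the minimum equals

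$$
\max_{\mu\ge0,\ \sum_i\mu_i=1}\ \sum_i\min_{s\in\mathcal S}\Big\{\frac{L_i(w_{i,s})}{N\nu}+\mu_i\|w_{i,s}-x\|^2\Big\}.
$$

Rounding each $\mu_i$ down to $\mathcal S$ moves $\mu$ by at most $2\eta$ in $\ell_1$. Since squared distances are at most $9$, the minimum is at most $\Phi(x)+18\eta$.

To send finitely many bits, round points toward zero to accuracy $\zeta$, and round their losses upward to accuracy $\zeta$. For $\nu\ge\delta/3$, this perturbs each $\Psi_y$ on the unit ball, and the last minimum, by $O(\zeta/\delta)$. The recursion accumulates $O(T\zeta/\delta)$, which is at most $\eta$ when $\zeta$ is a small multiple of $\delta\eta/T$. We obtain a candidate satisfying (5), $\max_i\|w_i-x\|^2\le q$, and

$$
\ell-V\le\nu(Q-q),\qquad Q=\epsilon^2+4/T^2+19\eta<3. \tag{7}
$$

Run this procedure in parallel for $\nu=(1+\eta)^j\delta/3$, $j\ge0$, up to the first value exceeding $2/\eta$. Since $\ell-V\ge-4$, the last candidate has $q\le Q+2\eta$.

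For any $\nu\ge0$ not beyond the grid, let $\nu'$ be the smallest grid value with $\nu'\ge\nu$. By (7), its candidate satisfies

$$
\ell-V+\nu(q-Q-3\eta)\le3(\nu'-\nu)-3\eta\nu\le\delta.
$$

For larger $\nu$, the last candidate still makes the left side at most $\delta$. By linear programming duality, some mixture has $\ell\le V+\delta$ and $q\le Q+3\eta=\epsilon^2+5/T^2$. The output step (6) gives the stated error.

Each message contains $O(T^4\log(NT)\log(T/\delta))$ point–value pairs of $O(S\log(ST/\delta))$ bits each. This proves Theorem 3. ∎

## IV. Lower Bounds

We now turn martingales into hard losses. Put $k=T+1$ and $p'=p/(p-1)$. Let $\mathcal F_0\subset\dots\subset\mathcal F_k$ be a filtration on a finite probability space, and let $X$ be finite-dimensional. Take $\mathcal F_k$-measurable vectors $\theta,u\in X$ and $g\in X^*$ with

$$
\|\theta\|_p\le1,\qquad\|u\|_p\le\epsilon,\qquad\|g\|_{p'}\le1.
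$$

Say that the sign $+$ *owns* the odd levels and the sign $-$ owns the even levels. Define

$$
c_t^\pm=\pm\,\mathbb E\langle\Delta_tg,\Delta_t(\theta\pm u)\rangle,\qquad
v=-\tfrac12(c_0^-+c_0^++c_1^+).
$$

**Claim 2.** *Suppose that $c_{t-1}^\sigma+c_t^\sigma\le0$ whenever $2\le t\le k$ and $\sigma$ owns $t$. Then, in $\ell_p^m(X)$,*

$$
\mathcal E_T(\epsilon,\rho)\ge\kappa_N(v-\rho)_+-\delta
$$

*whenever $m\ge C\log(2NB)$. The constant $C$ depends only on $\delta$ and the data just specified.*

The proof hides the martingale along a path in a complete $n$-ary tree of depth $k$. A *table* $f_t$ assigns to each node of depth $t-1$ one of its children. Following $f_1,\dots,f_k$ from the root leads to a leaf $z^\star$.

**Claim 3.** *Let all table entries be independent and uniform. Suppose that each task knows either only the odd tables or only the even tables. Then no function of a $T$-round transcript equals $z^\star$ with probability greater than $12k^2NB/n$.*

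### A. Hiding a path

To prove Claim 3, fix the shared randomness and put $h=2NB$. Consider a game on $J$ trees of depth $j\le k$. Speakers $1,\dots,j-1$ write $Jh$ bits each, in order, and speaker $j$ guesses the final leaf of every tree. Speaker $l$ sees the earlier strings and all tables except $f_l$.

Our protocol is such a game with $J=1$ and $j=k$. Speaker $l$ plays the type of task that does not own level $l$, in those of the rounds $l-1$ and $l$ that exist. Every message it needs was written by an earlier speaker or by itself. Speaker $k$ therefore knows the whole transcript.

Let $Z$ count the correct guesses. Put $s=kh$ and $y=n/(ks)$. We may assume $y\ge1$, since otherwise the claim is trivial. We show by induction on $j$, for all $J$, that

$$
\mathbb Ey^Z\le\Lambda^{jJ},\qquad\Lambda=2^{1/k}(1+1/k). \tag{8}
$$

For $j=1$ the guesses are blind, so $\mathbb Ey^Z\le(1+y/n)^J\le\Lambda^J$.

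For $j>1$, the first string is a function of $f'=(f_2,\dots,f_j)$. Write $Z(f_1,f',\tau)$ for the count when that string is forced to be $\tau$. With independent copies $f_1^1,\dots,f_1^s$ of $f_1$, Jensen's inequality gives

$$
(\mathbb Ey^Z)^s\le\sum_{\tau\in\{0,1\}^{Jh}}\mathbb E\,y^{\sum_{e=1}^sZ(f_1^e,f',\tau)}.
$$

Fix $\tau$ and the copies. They make $Js$ selections of children. Let $c$ be the number of selections that repeat an earlier one. Enlarge the set of selected children to exactly $Js$ nodes, which is possible because $n\ge s$. Condition on all entries outside their subtrees.

The $s$ executions together form a game of depth $j-1$ on $Js$ trees, with strings of $Jsh$ bits. For each selected child, use the guess of the first execution that selected it. By induction, the expectation over $f'$ is at most $y^c\Lambda^{(j-1)Js}$.

Each selection is a repeat with conditional probability at most $s/n$. Thus $\mathbb Ey^c\le(1+ys/n)^{Js}=(1+1/k)^{Js}$. There are $2^{Js/k}$ strings $\tau$, and (8) follows.

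For $J=1$ and $j=k$, the success probability is at most $\Lambda^k/y\le6/y=12k^2NB/n$. ∎

### B. Construction of the losses

We prove Claim 2. Hölder's inequality gives $v\le2$. We may assume $\rho\le v$, so all outputs have norm at most three.

Let $\eta$ be small and take $n=\lceil12k^2NB/\eta\rceil$. Below, $o(1)$ tends to zero with $\eta$, uniformly in $N,B,m,\rho$ and the protocol.

*Vectors.* Label the root with a random atom of $\mathcal F_0$. Given the label $A$ of a node of depth $t-1$, label its children independently with atoms of $\mathcal F_t$ drawn conditionally on $A$. Make $m$ independent labelings $A_1(z),\dots,A_m(z)$, and set

$$
g_z=m^{-1/p'}\big(\mathbb E[g\mid A_l(z)]\big)_{l\le m}.
$$

For leaves $z$, define $\theta_z$ and $u_z$ in the same way, with the factor $m^{-1/p}$. For a leaf $z$ with parent $\bar z$, write

$$
h_z=g_z-g_{\bar z}=m^{-1/p'}(h_{z,l})_{l\le m}.
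$$

Fix an auxiliary inner product $(\cdot,\cdot)$ on $X^*$. If $m\ge C\log n$, there are labelings with the following properties.

1. The norms of $g_z,\theta_z,u_z$ are at most $1+o(1)$, $1+o(1)$, $\epsilon+o(1)$, respectively.
2. If a node $z$ and a leaf $z'$ have their last common ancestor at depth $j$, then
$$\pm\langle g_z,\theta_{z'}\pm u_{z'}\rangle\le\sum_{t=0}^jc_t^\pm+\eta.$$
3. For distinct leaves, $\big|m^{-1}\sum_l(h_{z,l},h_{z',l})\big|\le\eta$.

Indeed, each property concerns an average of $m$ bounded independent variables; for the first, raise the norms to the power $p'$ or $p$. The mean in the second is $\sum_{t\le j}c_t^\pm$, by conditional independence given the common ancestor's label. The mean in the third is zero, because the last increments are centered and independent given all earlier labels. Hoeffding's inequality and a union bound over $O(n^{2k})$ averages give all three properties.

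The condition on $m$ has the form stated in Claim 2. Fix such labelings, and then draw the tables.

*Losses.* Let $k_\pm\in\{k-1,k\}$ be the last level owned by $\pm$. Let $\mathcal Z_\pm$ be the set of nodes of depth $k_\pm$ whose path follows $f_t$ at every level $t\ge1$ owned by $\pm$. Define

$$
L^\pm(x)=\max_{z\in\mathcal Z_\pm}\ \pm\langle g_z,x\rangle.
$$

Give each of these losses to $\lfloor N/2\rfloor$ tasks, and give any remaining task the zero loss. Each loss depends only on the tables of one parity. The losses are convex and $(1+o(1))$-Lipschitz. Rescaling them to be $1$-Lipschitz changes the final bound by $o(1)$.

*The optimal value.* A path to $\mathcal Z_\pm$ can leave the path to $z^\star$ only at a level not owned by $\pm$. Its last common ancestor with $z^\star$ therefore has an owned depth $j$.

By hypothesis, the partial sums in property 2 are nonincreasing along owned levels. Hence

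$$
L^+(\theta_{z^\star}+u_{z^\star})+L^-(\theta_{z^\star}-u_{z^\star})\le-2v+2\eta.
$$

By property 1, these parameters, with center $\theta_{z^\star}$, are within $o(1)$ of a feasible point. Thus

$$
V(\epsilon)\le-\kappa_Nv+o(1). \tag{9}
$$

*The value of the output.* Pair tasks of opposite signs, and let $x^+,x^-$ be the outputs for one pair. The node of depth $k_\pm$ on the true path lies in $\mathcal Z_\pm$. If $\sigma$ owns $k$, then

$$
L^+(x^+)+L^-(x^-)\ge\langle g_{\bar z^\star},x^+-x^-\rangle+\sigma\langle h_{z^\star},x^\sigma\rangle.
$$

The first term is at least $-2\rho-o(1)$.

For the second term, let $\pi$ be the posterior law of $z^\star$ given the transcript and the shared randomness. Claim 3 gives $\mathbb E\max_z\pi(z)\le\eta$. The vectors $\bar h_l=\sum_z\pi(z)h_{z,l}$ are bounded, and property 3 gives

$$
m^{-1}\sum_l(\bar h_l,\bar h_l)\le C\max_z\pi(z)+\eta.
$$

Equivalence of norms on $X^*$ then implies

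$$
\Big\|\sum_z\pi(z)h_z\Big\|\le C\big(\max_z\pi(z)+\eta\big)^{1/\max(2,p')}.
$$

Since $x^\sigma$ is determined by the same information as $\pi$ and has norm at most three, $\mathbb E\langle h_{z^\star},x^\sigma\rangle=o(1)$.

The expected average loss is therefore at least $-\kappa_N\rho-o(1)$. With (9), this shows that some choice of tables gives error at least $\kappa_N(v-\rho)-o(1)$. Taking $\eta$ small proves Claim 2. ∎

### C. The extremal martingales

*Proof of Theorem 1(b).* Take $X=\mathbb R$ and $p=2$. Let $\xi_0=1$, and let $\xi_1,\dots,\xi_k$ be independent fair signs with their natural filtration. For coefficients to be chosen, with $d_0=0$, set

$$
\theta=\sum_td_t\xi_t,\qquad u=-\sum_t(-1)^te_t\xi_t,\qquad g=\sum_t(-1)^tg_t\xi_t.
$$

The owner of level $t$ has $c_t=-g_t(d_t+e_t)$, and the other sign has $c_t=g_t(d_t-e_t)$. Claim 2 therefore applies if $\sum d_t^2\le1$, $\sum e_t^2\le\epsilon^2$, $\sum g_t^2\le1$, and

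$$
g_t(d_t-e_t)=g_{t+1}(d_{t+1}+e_{t+1})\qquad(1\le t<k). \tag{10}
$$

The resulting value is $v=g_0e_0+g_1(d_1+e_1)/2$. It suffices to achieve $v\ge r_{k+1}$.

If $\epsilon=0$, take $e=0$, $g_0=0$, and $d_t=g_t=k^{-1/2}$ for $t\ge1$. Then $v=1/(2k)\ge r_{k+1}$.

If $\epsilon>0$, let $0<\omega\le\omega_0=\pi/(4k+2)$ and $\psi_t=2\omega(k+1-t)$. Start with $g_0=e_0=0$. For $1\le t\le k$, define $g_t>0$, $d_t$ and $e_t$ by

$$
g_t^2=\frac{\tan\psi_t-\tan\psi_{t+1}}{\tan\psi_1}=\frac{\sin2\omega\,\cot\psi_1}{\cos\psi_t\cos\psi_{t+1}},
$$

$$
d_t=\lambda g_t\cos(\psi_t-\omega)\cos\omega,\qquad e_t=\lambda g_t\sin(\psi_t-\omega)\sin\omega.
$$

Here $\lambda>0$ is chosen so that $\sum d_t^2=1$. Telescoping gives $\sum g_t^2=1$.

We have $d_t-e_t=\lambda g_t\cos\psi_t$ and $d_t+e_t=\lambda g_t\cos\psi_{t+1}$. Both sides of (10) thus equal $\lambda\sin2\omega\cot\psi_1/\cos\psi_{t+1}$. Moreover,

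$$
v=v_\omega:=\frac{\lambda\sin\omega\cos\omega}{\sin\psi_1},\qquad
\lambda^2\sin^2\omega=\tan^2\omega+\sum_{t\ge1}e_t^2.
$$

The sum $\sum_{t\ge1}e_t^2$ is continuous in $\omega$. It tends to zero with $\omega$, because $e_t/d_t\le\tan\psi_1\tan\omega$. If it equals $\epsilon^2$ for some $\omega\le\omega_0$, use that $\omega$.

Otherwise use $\omega=\omega_0$, where $\sin\psi_1=\cos\omega$, and put $e_0=(\epsilon^2-\sum_{t\ge1}e_t^2)^{1/2}$. Replace $(g_0,\dots,g_k)$ by the unit vector proportional to $(e_0,v_\omega g_1,\dots,v_\omega g_k)$. This preserves (10) and gives $v^2=e_0^2+v_\omega^2$.

In both cases, for some $\omega\le\omega_0$,

$$
v^2=(\epsilon^2+\tan^2\omega)\frac{\cos^2\omega}{\sin^2(2k\omega)}.
$$

If $\omega\le\pi/(4k+4)$, then

$$
\sin((2k+2)\omega)\cos\omega\ge\sin((2k+1)\omega)\ge\sin(2k\omega),
$$

and (1) gives $v\ge r_{k+1}$. For larger $\omega\le\omega_0$, use $\cos\omega\ge\sin(2k\omega)$ to get

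$$
v^2\ge\epsilon^2+\tan^2\frac{\pi}{4k+4}\ge r_{k+1}^2.
$$

Since $k+1=T+2$, the proof is complete. ∎

*Proof of Theorem 2(b).* Choose $M$ with $\|M\|_p=1$ whose transform in (2) has norm $\beta'>\beta$. Multiply $M$ by an independent fair sign, revealed with the initial $\sigma$-field. Then prepend the trivial $\sigma$-field and insert null steps. We may thus assume that $\mathbb EM=0$, that $\mathcal F_0$ is trivial, and that $\sigma_s=(-1)^s$ for $1\le s\le n_0$, where $n_0$ is the new length.

By duality, there is an $X^*$-valued $Y$ with $\|Y\|_{p'}=1$ and

$$
\sum_{s=1}^{n_0}(-1)^s\,\mathbb E\langle\Delta_sY,\Delta_sM\rangle=\beta'.
$$

Extend the filtration constantly below $0$ and above $n_0$, and write $M_s,Y_s$ for the conditional expectations.

We spread the pairing evenly over time with a random delay. Let $J$ be independent and uniform on $\{1-n_0,\dots,k-1\}$, a set of $T+n_0$ integers. At level $t$ reveal $J$ and $\mathcal F_{t-J}$. Take

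$$
\theta=M_{k-J},\qquad u=0,\qquad g=(-1)^JY_{k-J}.
$$

These satisfy the norm conditions. For each $1\le t\le k$, the index $t-J$ takes every value in $\{1,\dots,n_0\}$ exactly once. Hence

$$
c_t^\pm=\pm(-1)^t\frac{\beta'}{T+n_0}.
$$

Consecutive terms cancel, and $c_0^++c_0^-=0$. Claim 2 applies with $v=\beta'/(2(T+n_0))$. ∎

## V. Conclusion

We related the communication cost of convex cross-learning to martingale transforms. In high-dimensional Euclidean space this locates the critical radius to within two rounds, and does the same for the minimax error when the number of tasks is even. A positive radius changes the optimal rate from $1/T$ to $1/T^2$. In $\ell_p$-sums of a normed space, the leading constant for consensus is set by the UMD constant.

The lower bounds use losses too complex to be transmitted whole, so they do not apply when tasks can exchange their entire datasets. It remains open whether an efficient algorithm, or messages of length polynomial in the number of tasks, can attain the sharp constants.

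## References

[1] J. Cerviño, J. A. Bazerque, M. Calvo-Fullana and A. Ribeiro, "Multi-task supervised learning via cross-learning," arXiv:2010.12993, 2020.

[2] L. Agorio, J. Cerviño, M. Calvo-Fullana, A. Ribeiro and J. A. Bazerque, "Cross-learning from scarce data via multi-task constrained optimization," arXiv:2511.13680, 2025.

[3] W. Wang, J. Wang, M. Kolar and N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830, 2018.

[4] F. Hanzely, S. Hanzely, S. Horváth and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," *NeurIPS*, 2020.

[5] M. Ebrahimi, D. Burbano and F. Yousefian, "A locally penalized cross-estimate federated method with guarantees for constrained personalized learning," arXiv:2603.19617, 2026.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

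[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[8] J. Geanakoplos and H. Polemarchakis, "We can't disagree forever," *J. Economic Theory*, vol. 28, 1982.

[9] S. Aaronson, "The complexity of agreement," *STOC*, 2005.

[10] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[11] D. Foster, A. Rakhlin and K. Sridharan, "ZigZag: A new approach to adaptive online learning," *COLT*, 2017.

[12] E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," *Combinatorica*, vol. 29, 2009.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, Section 2.3.

[14] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, vol. 12, 1984.
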